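# Polylogarithmic Convergence for Scaling of Randomly Perturbed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fürer proposed scaling matrices by Newton's method. He conjectured that polylogarithmically many steps suffice for 0–1 matrices with positive permanent, and he reported that slow inputs are hard to find. We prove a smoothed form of this conjecture for a modified Newton method. Take any $n\times n$ 0–1 matrix with positive permanent, and set each entry to 1 independently with probability $p\ge(1+\gamma)/n$, where $\gamma>0$ is fixed. With high probability, the method scales the resulting matrix to accuracy $\epsilon$ in $O(\log^2 n\,\log^3(n/\epsilon))$ iterations. A perfect matching of the perturbed graph can therefore be found with nearly linear work in polylogarithmic parallel time. The threshold $1/n$ is sharp: for $p\le(1-\gamma)/n$, an arbitrary instance of size $o(\sqrt n)$ can survive the perturbation. We also decide, for independent 0–1 entries, when Fürer's first Newton step already certifies a perfect matching. The threshold is $p=\ln n/((4\ln2-2)n)$, a factor $1.294\ldots$ above the threshold for the matching to exist.

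## 1 Introduction

An *$\epsilon$-scaling* of a nonnegative $n\times n$ matrix $A$ is a matrix with entries $a_{ij}e^{x_i+y_j}$ whose row and column sums all lie within $\epsilon$ of 1. Such scalings exist for every $\epsilon>0$ exactly when $\operatorname{per}(A)>0$, that is, when the bipartite graph of $A$ has a perfect matching.

Linial, Samorodnitsky and Wigderson [18] suggested scaling as a route to fast parallel matching. Fürer [11] pursued this with Newton's method, which needs one Gaussian elimination per step. He made two conjectures. The first says that the number of steps is polylogarithmic in $n$ for 0–1 matrices with positive permanent. The second says that for many kinds of random matrices, the first linear system already produces a fractional perfect matching.

Bipartite matching has since been placed in NC by Chatterjee, Ghosh, Gurjar, Raj and Thierauf [6]. Their method is algebraic and expensive. Even the improved test of Kopparty and Saraf [13] computes the rank of a matrix of order $O(n^3)$. The almost linear time algorithm of Chen et al. [7] is sequential, and the interior point method of Lee and Sidford [16] uses about $\sqrt n$ rounds of linear systems. Fürer's approach would give low work and low parallel time together, because his linear systems are as sparse as $A$ and diagonally dominant.

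**Example.** Let $A$ have ones on the main diagonal and on the diagonal just above it. For small $\epsilon$, consecutive row factors of an $\epsilon$-scaling differ by a factor of at least 2. The factors therefore have an exponential range. Correspondingly, the matching formed by the upper diagonal has only one augmenting path, and this path visits every vertex.

We show that slightly more than $n$ random ones destroy every obstruction of this kind. The setting is smoothed analysis [22], in the model of Bohman, Frieze and Martin [5]. An arbitrary 0–1 matrix $A_0$ with positive permanent is fixed first. Its *$p$-perturbation* is the entrywise maximum $A=A_0\vee\Xi$, where the entries of $\Xi$ are independent, equal to 1 with probability $p$, and 0 otherwise. Throughout, $\gamma>0$ is a constant, and "with high probability" means with probability tending to 1.

For $p\ge(1+\gamma)/n$, a modified Newton method scales $A$ in $O(\log^2n\,\log^3(n/\epsilon))$ iterations with high probability (Theorem 3.2). No condition on the degrees, connectivity or expansion of $A_0$ is needed. The reason is that *every* non-perfect matching of $A$ has an augmenting path of length $O(\log^2n)$. For $p\le(1-\gamma)/n$, there are matrices $A_0$ for which the method needs a power of $n$ iterations (Theorem 3.3). Theorem 2.1 gives the sharp threshold for Fürer's second conjecture in the case of independent 0–1 entries.

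Short augmenting paths were known for purely random graphs. Motwani [19] treated logarithmic average degree, and Bast, Mehlhorn, Schäfer and Tamaki [3] treated large constant average degree. For perturbed graphs, small diameter was proved by Flaxman and Frieze [10] for strongly connected digraphs of bounded degree, and by Krivelevich, Reichman and Samotij [14] for connected graphs. From [14] we take the idea of counting sets by their boundaries. Our additional difficulty is that each of the exponentially many matchings defines its own digraph, and the matching may depend on the random edges. Lemma 3.4 reduces all these digraphs to one.

## 2 Sinkhorn's Algorithm and Fürer's Algorithm

Sinkhorn's algorithm [21] normalizes rows and columns in turn. First order methods of this kind are fast for nearly balanced matrices with a spectral gap [15]. If some entry lies in no perfect matching, however, the error after $k$ Sinkhorn iterations can be of order $1/k$ (see [23]). Sparse perturbations need not remove such entries.

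Cohen, Mądry, Tsipras and Vladu [8] and Allen-Zhu, Li, Oliveira and Wigderson [2] restrict the Newton step to a box. Their iteration count is essentially the logarithm of the range of the scaling factors, which is at least linear in $n$ for the Example. A parallel implementation is discussed in [4].

We now describe Fürer's step. Put
$$A'=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad L=A'+\operatorname{diag}(A'\mathbf 1).$$
The indices $u,v$ range over all $2n$ vertices. The step solves $L\mathbf s=\mathbf 1-A'\mathbf 1$. With $\mathbf w=\mathbf s+\frac12\mathbf 1$, this reads $L\mathbf w=\mathbf 1$. The linearized matrix $\tilde A$ has the entry $w_u+w_v$ on each edge $uv$, and all its row and column sums are 1. If $\tilde A\ge0$, it certifies a perfect matching.

For the rest of this section, $A$ is the $p$-perturbation of the zero matrix. We write $d=np$, and $d_v$ is the degree of $v$.

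**LEMMA 2.1.** *If $d\ge(1+\gamma)\ln n$, then with high probability $\tilde A$ exists and, uniformly over all edges $uv$,*
$$\tilde a_{uv}=\frac1{d_u}+\frac1{d_v}-\frac1d+o\!\left(\frac1d\right).$$

*Proof.* We use the leave-one-out technique (see [1]). With high probability all degrees are $\Theta(d)$, by Chernoff bounds, and $\|A-\mathbb EA\|=O(\sqrt d)$ in operator norm [17, Theorem 5.2]. We work on this event.

Let $A^{(v)}$ arise from $A$ by replacing all entries in the row or column $v$ by $p$, and define $L^{(v)}$ from $A^{(v)}$. Both estimates also hold for every $A^{(v)}$.

Let $\chi$ be $1$ on rows and $-1$ on columns. Then $L\chi=0$. If $\mathbf x\perp\chi$, the two halves of $\mathbf x$ have equal sums, so $\mathbf x^T(\mathbb EA')\mathbf x\ge0$. Hence
$$\mathbf x^TL\mathbf x\ge\bigl(\min_v d_v-O(\sqrt d)\bigr)\|\mathbf x\|_2^2=\Omega(d)\|\mathbf x\|_2^2. \tag{2.1}$$
The same holds for $L^{(v)}$. As $\mathbf 1\perp\chi$, the systems $L\mathbf w=\mathbf 1$ and $L^{(v)}\mathbf w^{(v)}=\mathbf 1$ have unique solutions orthogonal to $\chi$. Adding a multiple of $\chi$ does not change $\tilde A$.

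Put $\mathbf y=\mathbf w-\mathbf 1/(2d)$ and $\mathbf y^{(v)}=\mathbf w^{(v)}-\mathbf 1/(2d)$. The vector $L^{(v)}\mathbf y^{(v)}=(\mathbb EA'-(A^{(v)})')\mathbf 1/d$ has norm $O(\sqrt{n/d})$. Thus
$$\|\mathbf y^{(v)}\|_2=O(\sqrt n\,d^{-3/2}). \tag{2.2}$$
Let $K=\max(\|\mathbf w\|_\infty,1/d)$. The absolute values of the entries of $L^{(v)}-L$ sum to $O(d)$, and $L^{(v)}(\mathbf w-\mathbf w^{(v)})=(L^{(v)}-L)\mathbf w$. By (2.1),
$$\|\mathbf y-\mathbf y^{(v)}\|_2=O(K). \tag{2.3}$$
In particular, $K_v=\max(\|\mathbf y^{(v)}\|_\infty,1/d)$ is $O(K)$.

For the next estimate we condition only on a value of $A^{(v)}$ for which (2.2) holds. The edges at $v$ are independent of $A^{(v)}$. Therefore $\sum_{u\sim v}|y_u^{(v)}|/K_v$ is a sum of independent variables in $[0,1]$ with mean $\mu=O(\sqrt d)$. It exceeds $x=d/\sqrt{\ln d}$ with probability at most $(e\mu/x)^x=o(1/n)$. Together with (2.3) and the Cauchy–Schwarz inequality, this gives with high probability
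$$\sum_{u\sim v}|y_u|\le xK_v+O(\sqrt d\,K)=o(dK)\quad\text{for all }v.$$
Row $v$ of $L\mathbf w=\mathbf 1$ now yields $w_v=1/d_v-1/(2d)+o(K)$. Taking the maximum over $v$ shows that $K=O(1/d)$, and the lemma follows. □

**THEOREM 2.1.** *Let $c^*=1/(4\ln2-2)=1.294\ldots$. Each of the following holds with high probability.*

*(a) If $np\ge(c^*+\gamma)\ln n$, then $\tilde A$ is positive on every edge.*

*(b) If $(1+\gamma)\ln n\le np\le(c^*-\gamma)\ln n$, then $\operatorname{per}(A)>0$, but $\tilde A$ has a negative entry.*

*Proof.* Let $h(x)=x\ln x-x+1$, so that $2h(2)c^*=1$. Let $\tau>0$ be small in terms of $\gamma$.

(a) By the Chernoff bound, the expected number of edges with $d_u+d_v>(4-2\tau)d$ is at most
$$nd\,e^{-(2h(2-\tau)-o(1))d}=o(1).$$
All other edges satisfy $1/d_u+1/d_v\ge4/((4-2\tau)d)$. Apply Lemma 2.1.

(b) The permanent is positive by [9]. Fix a set $I$ of $\lfloor n/\ln n\rfloor$ rows and a set $I'$ of as many columns. Call a vertex of $I\cup I'$ heavy if it has at least $(2+\tau)d$ neighbors outside $I\cup I'$. These events are independent of each other and of the block $I\times I'$. Each has probability $e^{-(h(2+\tau)+o(1))d}\ge n^{-1/2+2\alpha}$ for some constant $\alpha>0$. With high probability there are at least $n^{1/2+\alpha}$ heavy vertices on each side, and two of them are adjacent. By Lemma 2.1, their entry is negative. □

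A single step thus fails at densities where perfect matchings are already present. We next show that polylogarithmically many modified steps succeed with far less randomness.

## 3 The New Algorithm

Let $A$ be a 0–1 matrix with positive permanent, let $n\ge2$, and let $0<\epsilon<1$. The *length* of an augmenting path is its number of non-matching edges. Let $\ell(A)\le n$ be the least $\ell$ such that every non-perfect matching has an augmenting path of length at most $\ell$.

We change Fürer's iteration in two main ways. First, we add a tiny diagonal to $A'$. Second, we compute Newton corrections at all levels of damping, clip them, smooth them, and take their average. Regularization and the analysis by steps in a box come from [8, 2]. Our step needs only a linear system solver, with no optimization over the box. The function $g$ in Figure 1 replaces each coordinate by the nearest point of $[-\frac12,\frac12]$.

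> **Algorithm $\mathcal B$** (input $A$, $\epsilon$, and an integer $\ell\le n$):
>
> 1. Let $\eta=(\epsilon/(4n^3))^\ell$, $R=\ln(12n^3/\eta)$ and $t_j=2^j/(12n^2)$. Let $J$ be least with $t_J\ge200nR/\epsilon^2$. Put $\bar A=A'+\eta I$ and $\mathbf z=\mathbf 0$.
> 2. Let $b_{uv}=\bar a_{uv}e^{z_u+z_v}$. If the upper right block of $B$ is an $\epsilon$-scaling of $A$, stop.
> 3. Let $\mathbf r=\mathbf 1-B\mathbf 1$ and $L=B+\operatorname{diag}(B\mathbf 1)$. Write $P_j=(I+t_jL)^{-1}$.
> 4. For $j=0,\ldots,J$ in parallel, compute $\mathbf s_j=P_j\,g(t_jP_j\mathbf r)$.
> 5. Add $(\mathbf s_0+\cdots+\mathbf s_J)/(J+1)$ to $\mathbf z$.
> 6. Replace every $z_v$ by $\max(z_v,-R)$, and go to 2.

Figure 1: Algorithm $\mathcal B$

Note that $J=O(\log(n/\epsilon))$. We measure progress by the convex function
$$f(\mathbf z)=\tfrac12\sum_{u,v}\bar a_{uv}e^{z_u+z_v}-\sum_vz_v,$$
which has gradient $-\mathbf r$ and Hessian $L$. Since $\eta>0$, it attains its minimum at some $\hat{\mathbf z}$. The corresponding matrix $\hat B$ is doubly stochastic. We first show that short augmenting paths make the added diagonal harmless.

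**LEMMA 3.1.** *If $\ell\ge\ell(A)$, then $\hat b_{vv}\le\epsilon/2$ for all $v$.*

*Proof.* The upper right block of $\hat B$ is a fractional matching with slack $\hat b_{vv}$ at the vertex $v$. The rows and the columns have the same total slack $\rho>0$. By Carathéodory's theorem, the block is a convex combination of at most $n^2+1$ matchings. Each leaves at most $n$ rows uncovered. Hence some non-perfect matching $M$ has a coefficient $\omega\ge\rho/(2n^3)$. Every edge $uv$ of $M$ has $\hat b_{uv}\ge\omega$, and every uncovered vertex has $\hat b_{vv}\ge\omega$.

Take an augmenting path for $M$ of length $k\le\ell$, with ends $u$ and $v$. The product of $\hat b$ over its $k$ non-matching edges is at most 1. It equals $e^{\hat z_u+\hat z_v}$ times the product over its $k-1$ matching edges. Moreover,
$$\eta\,e^{\hat z_u+\hat z_v}=\sqrt{\hat b_{uu}\hat b_{vv}}\ge\omega.$$
Thus $\eta\ge\omega^k\ge\omega^\ell$, and $\rho\le2n^3\eta^{1/\ell}=\epsilon/2$. □

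Let $\Gamma(\mathbf z)=f(\mathbf z)-f(\hat{\mathbf z})$ and $\Delta_{uv}=z_u+z_v-\hat z_u-\hat z_v$. From $e^x-1-x\ge(e^{x/2}-1)^2$ we get
$$\Gamma(\mathbf z)=\tfrac12\sum_{u,v}\hat b_{uv}\bigl(e^{\Delta_{uv}}-1-\Delta_{uv}\bigr)\ge\tfrac12\sum_{u,v}\Bigl(\sqrt{b_{uv}}-\sqrt{\hat b_{uv}}\Bigr)^2. \tag{3.1}$$
Summing $e^x-x\ge1$ over a perfect matching shows that $f\ge n$. Hence $\Gamma(\mathbf 0)\le n^2$.

Suppose $\Gamma(\mathbf z)\le n^2$. By (3.1), each row sum of $B$ is at most $(1+\sqrt2n)^2\le6n^2$. This has two consequences. First, $t_0L$ has norm at most 1 on both $\ell_\infty$ and $\ell_2$. Second, $\eta e^{2z_u}\le6n^2$, so $e^{z_u}<e^R/(2n)$ for all $u$. A row $v$ with $z_v\le-R$ therefore has sum less than 1, and this remains true while such coordinates are raised to $-R$. It follows that Step 6 does not increase $f$, that $\|\mathbf z\|_\infty\le R$ afterwards, and that $\|\hat{\mathbf z}\|_\infty\le R$.

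**LEMMA 3.2.** *If $\|\mathbf z\|_\infty\le R$ and $\epsilon^2/100\le\Gamma(\mathbf z)\le n^2$, then Steps 3 to 6 decrease $\Gamma$ by at least $\Gamma(\mathbf z)/(36R(J+1))$.*

*Proof.* We have $\mathbf s^TL\mathbf s=\frac12\sum b_{uv}(s_u+s_v)^2$. Also, $x^2/3\le e^x-1-x\le3x^2/4$ for $|x|\le1$. Thus, whenever $\|\mathbf s\|_\infty\le\frac12$,
$$\tfrac13\mathbf s^TL\mathbf s\le f(\mathbf z+\mathbf s)-f(\mathbf z)+\mathbf r^T\mathbf s\le\tfrac34\mathbf s^TL\mathbf s. \tag{3.2}$$
Since $L$ is diagonally dominant, $\|P_j\mathbf x\|_\infty\le\|\mathbf x\|_\infty$ for all $\mathbf x$. The eigenvalues of $P_jLP_j$ are at most $1/(4t_j)$.

Define
$$\psi_j=\max_{\|\mathbf x\|_\infty\le1/2}\Bigl(\mathbf r^TP_j\mathbf x-\frac{\|\mathbf x\|_2^2}{2t_j}\Bigr).$$
This problem separates over the coordinates, and its maximizer is $g(t_jP_j\mathbf r)$. By (3.2), $f(\mathbf z+\mathbf s_j)\le f(\mathbf z)-\psi_j$. By convexity, it suffices to prove $\sum_j\psi_j\ge\Gamma/(36R)$, where $\Gamma=\Gamma(\mathbf z)$.

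Consider the ideal step $\mathbf s=(\hat{\mathbf z}-\mathbf z)/(4R)$. It has $\|\mathbf s\|_\infty\le\frac12$. Convexity and (3.2) give
$$\mathbf r^T\mathbf s-\tfrac13\mathbf s^TL\mathbf s\ge\Gamma/(4R). \tag{3.3}$$
We split $\mathbf s$ into frequency bands, in the manner of Littlewood and Paley. Put
$$\mathbf x_0=t_0L\mathbf s,\qquad \mathbf x_j=(I-P_{j-1})\mathbf s\quad(0<j<J),\qquad \mathbf x_J=(I-P_{J-1})\mathbf s+\mathbf s.$$
Each has $\|\mathbf x_j\|_\infty\le\frac32$. The identities $P_0t_0L=I-P_0$ and $P_j(I-P_{j-1})=P_{j-1}-P_j$ show that $\sum_jP_j\mathbf x_j=\mathbf s$.

For an eigenvalue $\lambda>0$ of $L$, write $\theta_j=t_{j-1}\lambda$. These numbers double with $j$, so
$$\sum_{j=1}^J\frac1{t_j}\Bigl(\frac{\theta_j}{1+\theta_j}\Bigr)^2\le\frac\lambda2\sum_j\min(\theta_j,1/\theta_j)\le2\lambda.$$
Furthermore, $\|\mathbf x_0\|_2^2/t_0\le\mathbf s^TL\mathbf s$ and $\|\mathbf x_J\|_2^2\le2\|(I-P_{J-1})\mathbf s\|_2^2+n$. Altogether,
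$$\sum_{j=0}^J\frac{\|\mathbf x_j\|_2^2}{t_j}\le5\,\mathbf s^TL\mathbf s+\frac n{t_J}\le5\,\mathbf s^TL\mathbf s+\frac\Gamma{2R}.$$
Now use $\frac2{15}\mathbf x_j$ in the definition of $\psi_j$. With (3.3), we obtain
$$\sum_j\psi_j\ge\frac2{15}\Bigl(\mathbf r^T\mathbf s-\frac1{15}\sum_j\frac{\|\mathbf x_j\|_2^2}{t_j}\Bigr)\ge\frac2{15}\Bigl(\frac14-\frac1{30}\Bigr)\frac\Gamma R\ge\frac\Gamma{36R}.\qquad\square$$

**THEOREM 3.1.** *For every 0–1 matrix $A$ with positive permanent and every $\ell$ with $\ell(A)\le\ell\le n$, Algorithm $\mathcal B$ stops after $O(\ell\log^3(n/\epsilon))$ iterations.*

*Proof.* By Lemma 3.2, we reach $\Gamma\le\epsilon^2/100$ within $O(RJ\log(n/\epsilon))$ iterations, unless the algorithm stops earlier. At that point, (3.1) and the Cauchy–Schwarz inequality give
$$\sum_v|b_{uv}-\hat b_{uv}|\le\sqrt{2\Gamma}\,\bigl(2+\sqrt{2\Gamma}\bigr)<\epsilon/2\quad\text{for all }u.$$
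By Lemma 3.1, the test in Step 2 succeeds. □

It remains to bound $\ell(A)$ for a $p$-perturbation $A=A_0\vee\Xi$. Permute the columns so that $A_0$ has only ones on its diagonal, and identify row $i$ with column $i$. Let $D$ be the digraph on $\{1,\ldots,n\}$ with an arc $i\to j$ whenever $a_{ij}=1$. Every vertex has a loop.

For vertex sets $X$ and $Y$, let $S(X,Y)$ be the set of vertices reachable from $X$ by directed paths avoiding $Y$. Put $\delta=\beta/\ln n$, where $\beta>0$ is a small constant depending on $\gamma$. A nonempty set $S$ is *thin* if $S=S(X,Y)$ for some $X,Y$ with $|X|+|Y|\le\delta|S|$. It is *co-thin* if it is thin in the reversed digraph. Thin sets have short descriptions, however large the degrees of $A_0$ are.

**LEMMA 3.3.** *Let $p\ge(1+\gamma)/n$. With probability $1-O(n^{-2})$, there is an arc from every thin set to every co-thin set.*

*Proof.* We may assume $\gamma\le1$. We may also assume $p=(1+\gamma)/n$, since $\Xi$ is the maximum of two independent random matrices, one of which can be merged into $A_0$. Put $k_1=\lfloor\gamma n/12\rfloor$.

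Fix $X,Y$ with $|Y|\le k_1$, and search $S(X,Y)$ as follows. Initially the vertices of $X\setminus Y$ are discovered. A step processes one discovered vertex: it inspects that row of $A$ and discovers all out-neighbors outside $Y$. The search stops when at least $k_1$ vertices are discovered, or when all discovered vertices are processed.

Even if we disregard $k_1$ further vertices, each step has at least $n-3k_1$ undiscovered candidates outside $Y$ whose entries in $\Xi$ have not been inspected. The numbers of discoveries therefore dominate independent binomial variables with mean $(n-3k_1)p\ge1+\gamma/2$. By the Chernoff bound, there is $c=c(\gamma)>0$ such that
$$\Pr[\text{step }k\text{ is performed and ends with fewer than }(1+\gamma/4)k\text{ vertices discovered}]\le e^{-ck}. \tag{3.4}$$

We first exclude small thin sets. For $k<k_1$, (3.4) gives $\Pr[|S(X,Y)|=k]\le e^{-ck}$. There are at most $(2n+1)^{\delta k}\le e^{2\beta k}$ pairs with $|X|+|Y|\le\delta k$. A thin set has at least $1/\delta$ elements. Thus for $\beta\le c/8$, the probability that a thin set of size below $k_1$ exists is at most
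$$\sum_{k\ge1/\delta}e^{-(c-2\beta)k}=O(n^{-6}).$$
The same holds for co-thin sets.

Now fix two pairs $X,Y$ and $X',Y'$, each of total size at most $\delta n$. We bound the probability that they define a forward set and a backward set, both of size at least $k_1$, with no arc from the first to the second.

Put $k_0=\lceil k_1/(1+\gamma/4)\rceil$. Run the search for $X,Y$. By (3.4), it takes more than $k_0$ steps with probability at most $e^{-ck_0}$. If it takes at most $k_0$ steps and discovers $k_1$ vertices, it leaves a set $F$ of at least $k_1-k_0=\Omega(n)$ discovered but unprocessed vertices.

Then run the reversed search for $X',Y'$, which inspects columns. Estimate (3.4) still applies, because we can disregard the at most $k_1$ rows already processed. In the same way we get a set $F'$ of $\Omega(n)$ discovered but unprocessed vertices.

No entry of $\Xi$ in $F\times F'$ has been inspected. These entries are all zero with probability at most $e^{-p|F||F'|}$. The total failure probability for the two pairs is therefore $e^{-\Omega(n)}$, with a constant depending only on $\gamma$. There are at most $e^{4\beta n}$ choices of the pairs, so a small $\beta$ completes the proof. □

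The digraph $D$ belongs to one particular perfect matching, the diagonal. The next lemma shows that it controls the search for augmenting paths from every other matching.

**LEMMA 3.4.** *Let $\delta\le1$, and suppose there is an arc from every thin set to every co-thin set. Then $\ell(A)\le2T$, where $T=\lceil3\delta^{-1}\ln n\rceil$.*

*Proof.* Let $M$ be a non-perfect matching with no augmenting path of length at most $T$. Write $M(i)$ for the column matched to row $i$, and choose an uncovered row $i_0$.

Start with $U_0=\{i_0\}$ and $V_0=\emptyset$. Let $V_{t+1}$ be the set of columns adjacent to the rows $U_t$. For $t<T$, all these columns are covered by $M$. Let $U_{t+1}$ consist of their partners and $i_0$. Both sequences of sets increase, and $|U_t|=|V_t|+1$. Since $(1+\delta/2)^T>n$, there is a $t<T$ with
$$q:=|U_{t+1}|-|U_t|\le\delta|U_t|/2.$$

We claim that $U_t$ is thin. View all sets as sets of vertices of $D$. The loops give $U_t\subseteq V_{t+1}$. Put
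$$X=U_t\setminus V_t,\qquad Y=V_{t+1}\setminus U_t.$$
Then $|X|\le|V_{t+1}\setminus V_t|=q$ and $|Y|=q-1$. Every arc leaving $U_t$ ends in $Y$, so $S(X,Y)\subseteq U_t$.

For the reverse inclusion, consider the arcs $i\to M(i)$ with both ends in $U_t$. They partition $U_t$ into directed paths and cycles, where single vertices and loops are allowed. The paths start exactly at the vertices of $X$, so they lie in $S(X,Y)$.

We show $U_s\subseteq S(X,Y)$ by induction on $s\le t$. The vertex $i_0$ lies on a path. Let $i\in U_s$ lie on a cycle. Then $M(i)\in V_s$, so there is an arc from $U_{s-1}$ to $M(i)$. From $M(i)$ we reach $i$ by going around the cycle. This proves the claim.

The symmetric argument, started at an uncovered column $j_0$, gives a co-thin set of columns, each reached from $j_0$ in fewer than $T$ alternating steps. By hypothesis, an edge joins a row of $U_t$ to one of these columns.

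Direct all edges from rows to columns, and add the reverse of each edge of $M$. We have found a directed walk from $i_0$ to $j_0$ with fewer than $2T$ arcs from rows to columns. A shortest such walk is an augmenting path. □

**THEOREM 3.2.** *Let $A_0$ be any $n\times n$ 0–1 matrix with positive permanent. Let $A$ be its $p$-perturbation, where $p\ge(1+\gamma)/n$, and let $m$ be the number of ones in $A$. With probability $1-O(n^{-2})$, the following hold. The constants depend only on $\gamma$.*

*(a) Every non-perfect matching of $A$ has an augmenting path of length $O(\log^2n)$.*

*(b) For every $\epsilon\in(0,1)$, Algorithm $\mathcal B$ with a suitable $\ell=O(\log^2n)$ finds an $\epsilon$-scaling of $A$ in $O(\log^2n\,\log^3(n/\epsilon))$ iterations.*

*(c) A randomized parallel algorithm, given only $A$, finds an $\epsilon$-scaling with work $m\log^{O(1)}(n/\epsilon)$ in time $\log^{O(1)}(n/\epsilon)$. It finds a perfect matching of $A$ with work $m\log^{O(1)}n$ in time $\log^{O(1)}n$.*

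*Proof.* Part (a) follows from Lemmas 3.3 and 3.4, and (b) then follows from Theorem 3.1.

For (c), an iteration solves $2(J+1)$ symmetric diagonally dominant systems. Each has $O(m)$ nonzero entries and eigenvalues between 1 and $(n/\epsilon)^{O(1)}$. For any constant $C$, the solver of Peng and Spielman [20] solves such a system to accuracy $(\epsilon/n)^C$ within the stated work and time.

The map $g$ is 1-Lipschitz, and the gradient of $f$ is polynomially bounded near the iterates. Errors of this size, in the solutions or in the entries of $B$, therefore change the next value of $f$ by at most $(\epsilon/n)^{C-O(1)}$. The decrease guaranteed by Lemma 3.2 is at least $(\epsilon/n)^{O(1)}$. For large $C$, at least half of it remains.

Finally, take $\epsilon=1/(4n)$ and divide the scaled matrix by $1+\epsilon$. This gives a fractional matching of value at least $n-\frac12$. Truncate it to $O(\log n)$ bits, keeping its value above $n-1$, and round as in [12]. For each bit, starting with the last, split the edges on which this bit is 1 into trails by an Euler partition. Round alternately up and down along each trail, choosing the alternation that does not lower the value. Each round takes nearly linear work and polylogarithmic time. The result is a matching with more than $n-1$ edges. □

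**REMARK 3.1.** *Theorem 3.2 also applies, with high probability, to purely random matrices with $np-\ln n\to\infty$. Such a matrix is a $p'$-perturbation, with $p'\ge2/n$, of a random matrix of density $p-2/n$. The latter has positive permanent with high probability [9]. This includes the range where a single step fails by Theorem 2.1.*

The amount of randomness in Theorem 3.2 cannot be reduced.

**THEOREM 3.3.** *Let $p\le(1-\gamma)/n$ and $N=o(\sqrt n)$. Let $H$ be any $N\times N$ 0–1 matrix with ones on its diagonal, and let $A$ be the $p$-perturbation of $H\oplus I_{n-N}$. With high probability, every perfect matching of $A$ contains a perfect matching of $H$. If $H$ is the matrix of the Example and $\epsilon\le1/(8n)$, then with high probability every $\epsilon$-scaling of $A$ has row factors with ratio at least $2^{N-1}$, and Algorithm $\mathcal B$ needs $\Omega(N)$ iterations.*

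*Proof.* Count the paths and cycles of random arcs that start and end in $\{1,\ldots,N\}$ and have all other vertices outside this set. Their expected number is at most
$$N^2\sum_{k\ge0}n^kp^{k+1}\le\frac{N^2}{\gamma n}=o(1).$$
Assume there are none. Then every cycle of $D$ that meets $\{1,\ldots,N\}$ is a cycle of $H$. A perfect matching is a cover of $D$ by disjoint cycles, so the first claim follows.

Now let $H$ be as in the Example, let $b_{ij}=a_{ij}e^{x_i+y_j}$ be an $\epsilon$-scaling, and let $2\le i\le N$. Let $S$ be the set of vertices reachable from $i$. No arc leaves $S$. Comparing its column sums with its row sums shows that the arcs entering $S$ have total weight at most $2n\epsilon\le\frac14$.

The only cycle through $i$ is its loop, so all other arcs into $i$ come from outside $S$. Hence $b_{i-1,i}\le\frac14$ and $b_{ii}\ge1-\epsilon-\frac14\ge\frac12$. Thus $x_i-x_{i-1}\ge\ln2$ for each such $i$. An iteration of Algorithm $\mathcal B$ changes each $x_i$ by at most $\frac12$. □

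## 4 Conclusion

For 0–1 matrices with positive permanent, slow inputs for our Newton method are unstable. After $(1+\gamma)n$ random ones are added, polylogarithmically many sparse linear systems suffice to scale the matrix and find a perfect matching in it. With $(1-\gamma)n$ random ones, an arbitrary instance of polynomial size can remain intact. For purely random matrices, one linear system suffices above density $1.294\ldots\ln n/n$, and it fails between this density and the matching threshold.

The smoothed bound is proved for Algorithm $\mathcal B$, not for Fürer's unmodified iteration, and the matching it finds may use the random edges. It gives no polylogarithmic bound in the worst case. We do not know whether the length $O(\log^2n)$ in Theorem 3.2(a) can be replaced by $O(\log n)$.
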